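\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Least Reaching Time in Linear Time-Invariant Sliding Mode
Control of Sampled-Data Systems with Bounded Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what bounded control effort costs in output feedback
sliding mode control with sampling period $T$. The plant is linear, minimum
phase and of relative degree one, the measurements are noise-free, and the
controller is linear and time-invariant after a linear initialization. Nguyen,
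Edwards, Azimi and Su reduced the effort from $O(1/T)$ to $O(1)$ and lost one
order of accuracy. That order can be recovered. The unavoidable cost is in time
or memory: with $O(1)$ effort and fixed order, reaching a layer of relative
width $\varepsilon=T^\ell$ takes a time of order at least $\log(1/T)$. The
trade-off is found with its exact constant. For a single-input plant started
with its zero dynamics at rest, let $\tau_0$ be the minimum reaching time under
a given input bound, assumed finite and continuous at that bound. As $T\to0$,
the least controller order that meets a deadline $\tau>\tau_0$ is
\[
 \frac{1+o(1)}{\pi}\,\tan\Big(\frac{\pi\tau_0}{2\tau}\Big)\log\frac1\varepsilon .
\]
With several inputs, the same formula gives the least number of closed-loop
modes. It is attained by poles that are equally spaced on a vertical line.
\end{abstract}

\section{INTRODUCTION}

A sliding mode controller that acts through a sampler and a hold can keep the
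state only in a boundary layer around the sliding surface. Linear non-switching
laws make this layer thin by predicting the disturbance from past samples.
State feedback gives a width $O(T^2)$, where $T$ is the sampling period
\citep{su}. Output feedback with a second order predictor gives $O(T^3)$
\citep{n16}. These laws aim at the surface in one step, so their first inputs
are of order $1/T$.

\citet{n19} replaced the one-step target by the reaching law
$s[k+1]=(1-\beta T)s[k]$. The effort becomes $O(1)$, while the layers widen to
$O(T)$ and $O(T^2)$ for disturbances with one and two bounded derivatives.
There is a second cost: this reaching law needs a time of order $\log(1/T)$ to
enter the layer. We ask how much of either cost is necessary for controllers of
the same kind, that is, linear time-invariant ones.

Several neighbouring questions have been studied. Outside this class, the input
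can be kept bounded by saturation \citep{bfu}. Lower bounds on the steady-state
error of arbitrary causal controllers are given by \citet{sa} and \citet{zapf}.
The peaking estimates of \citet{izm}, \citet{ps} and \citet{pss} bound the
transient of a linear system of given dimension in terms of its eigenvalues.
\citet{aal} bound the time integral of the gain that a given accuracy requires.
The closest work in method is \citet{fob}, who determine up to constants how
well a linear recurrence of given order approximates a delay in mean square.
Their filter has equally spaced poles of equal damping, as do the concentrated
distributions of \citet{hht}, and we use the same pattern. We know of no earlier
result on the controller order needed to combine a given effort, deadline and
accuracy.

The paper makes three contributions.
\begin{itemize}
\item[i)] For a disturbance with $r$ bounded derivatives, a linear controller
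attains an $O(T^{r+1})$ layer at the sampling instants with $O(1)$ effort
(Theorem~\ref{th1}). This preparatory step combines known ideas.
\item[ii)] Suppose that the sliding variable may move at rate $\beta$ relative
to its initial size. Among linear time-invariant controllers with $q$
closed-loop modes, the least time to reach a layer of relative width
$\varepsilon=T^\ell$ is
\[
 \frac{1+o(1)}{\beta}\cdot\frac{\pi/2}{\arctan\big(\pi q/\log(1/\varepsilon)\big)}
\]
as $T\to0$ and $q\to\infty$, at any relative speed. For $m$ inputs and any
order $N$ above a fixed threshold, it is $(1+m\log(1/\varepsilon)/N)/\beta$ up
to absolute constants (Theorem~\ref{th2}).
\item[iii)] Under a bound on the input itself, we prove the formula in the
abstract. The plant enters it only through the minimum time $\tau_0$
(Theorem~\ref{th3}).
\end{itemize}

Norms are Euclidean or spectral, $a_+=\max(a,0)$, and
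$\nabla g[k]=g[k]-g[k-1]$. Constants in $O(\cdot)$ may depend on the plant and
on fixed parameters. They do not depend on $T$, time, the initial state, the
disturbance or the controller order.

Section 2 defines the controllers and the performance measures. Section 3
contains the construction, the lower bounds and the main theorems. An explicit
example is given in Section 4, and Section 5 concludes.

\section{PROBLEM FORMULATION}

The plant and its sliding variable are
\begin{equation}\label{plant}
 \dot x=Ax+B(u+f),\qquad y=Cx,\qquad s=Hy,
\end{equation}
with $x\in\mathbb R^n$ and $u,f,s\in\mathbb R^m$. Let $M$ be an
$(n-m)\times n$ matrix of full rank with $MB=0$. When $HCB$ is invertible,
define
\[
 \begin{bmatrix}Q&R\end{bmatrix}=\begin{bmatrix}M\\HC\end{bmatrix}^{-1},
 \qquad A_c=MAQ .
\]
Then $\xi=Mx$ satisfies $\dot\xi=A_c\xi+MARs$, and $x=Q\xi+Rs$.

\begin{assumption}\label{as1}
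$HCB$ is invertible and $A_c$ is Hurwitz.
\end{assumption}

\begin{assumption}\label{as2}
For a fixed integer $r\ge1$, $f$ is of class $C^r$ and
$\|f\|_r=\max_{0\le j\le r}\sup_t\|f^{(j)}(t)\|$ is finite.
\end{assumption}

\citet{n19} treat $r=1$ and $r=2$. With a zero-order hold, $x[k]=x(kT)$ obeys
$x[k+1]=\Phi x[k]+\Gamma u[k]+d[k]$, where
\[
 \Phi=e^{AT},\qquad \Gamma=\int_0^Te^{At}B\,dt,\qquad
 d[k]=\int_0^Te^{At}Bf((k+1)T-t)\,dt .
\]

The output is recorded from $k=-r$ on, and $u[k]=0$ for $k<0$. A \emph{linear
controller of order $N$} is a system
\begin{equation}\label{ctrl}
 \eta[k+1]=F_c\eta[k]+G_cy[k],\qquad u[k]=H_c\eta[k]+J_cy[k],\qquad k\ge0,
\end{equation}
in which $\eta[0]\in\mathbb R^N$ is a linear function of $y[-r],\dots,y[0]$.
All coefficients may depend on $T$ in any way. The laws of \citet{n16,n19} have
this form. The \emph{number of modes} is the degree of the minimal polynomial
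of the closed-loop matrix $A_{cl}$. It is at most $n+N$.

The reaching phase is measured by the response to $x(0)=Rs_0$ with $f=0$, so
that $s[0]=s_0$ and $\xi(0)=0$. By linearity this response is
\[
 s[k]=S[k]s_0,\qquad u[k]=V[k]s_0,\qquad S[k]=C_0A_{cl}^kB_0,\qquad S[0]=I,
\]
for suitable matrices $C_0$ and $B_0$. Fix $\ell>0$ and put
\[
 \varepsilon=T^\ell,\qquad L=\log(1/\varepsilon).
\]
The \emph{reaching time} is the least $KT$ such that $\|S[k]\|\le\varepsilon$
for all $k\ge K$. The choice $\ell=r+1$ matches the layer of
Theorem~\ref{th1}. We consider two ways of limiting the effort:
\begin{align}
 \|S[k+1]-S[k]\|&\le\beta T\quad\text{for all }k\ge0,\label{rate}\\
 \|V[k]\|&\le U\quad\ \ \text{for all }k\ge0.\label{input}
\end{align}
The positive constants $\beta$ and $U$ do not depend on $T$.

\begin{remark}
The reaching law $S[k]=(1-\beta T)^kI$ of \citet{n19} satisfies \eqref{rate},
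with equality at $k=0$. Its reaching time is $(1+o(1))L/\beta$. The constraint
\eqref{rate} alone only forces a time of $(1-\varepsilon)/\beta$.
\end{remark}

The benchmark for \eqref{input} is the continuous-time minimum $\tau_0(U)$. It
is the infimum of the times $t_1$ for which some measurable $m\times m$ function
$V(t)$ satisfies
\begin{equation}\label{tau0}
 \sup_{t\ge0}\|V(t)\|\le U,\qquad \dot X=AX+BV,\qquad X(0)=R,\qquad
 HCX(t)=0\ \ (t\ge t_1).
\end{equation}
For $m=1$ this is the least time in which any input bounded by $U$ brings $s$
from $1$ to $0$ and holds it there. The function $\tau_0$ is positive and
nonincreasing. Under Assumption~\ref{as1} it is finite for large $U$, and
therefore continuous at all but countably many such $U$.

Both the upper and the lower bounds will be expressed by the quantity
\begin{equation}\label{D}
 D(\tau,\nu)=\frac{2\tau}{\pi}\arctan\frac{\pi\nu}{L}\ \le\ \tau .
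\end{equation}
Since $\arctan$ is increasing and concave on $[0,\infty)$, multiplying $\tau$,
$\nu$ or $L$ by $1+o(1)$ multiplies $D$ by $1+o(1)$.

\section{MAIN RESULTS}

We first show that $s$ can be made to follow a prescribed profile, and then
design profiles with few modes. The third subsection proves matching
obstructions, and the last one combines the two sides.

\subsection{Development of a Controller for a Given Reaching Profile}

For odd $q$ and $\sigma,\tau>0$, let $\mathcal P$ be the space of real linear
combinations of the real and imaginary parts of
\begin{equation}\label{poles}
 e^{-\lambda_jt},\qquad \lambda_j=\sigma+\frac{2\pi ij}{\tau},\qquad
 |j|\le\frac{q-1}{2}.
\end{equation}
A \emph{profile with $q$ modes} is an $m\times m$ function $P(t)$, $t\ge0$, with
entries in $\mathcal P$ and $P(0)=I$. It satisfies
$P(t+\tau)=e^{-\sigma\tau}P(t)$.

For small $T$, the matrix $HC\Gamma=T\,HCB+O(T^2)$ is invertible, and
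$M\Gamma=O(T^2)$. Put
\[
 M_T=M-M\Gamma(HC\Gamma)^{-1}HC=M+O(T),\qquad \zeta=M_Tx .
\]
Then $M_T\Gamma=0$, $M_TQ=I$ and $x=Q\zeta+(R+O(T))s$. Hence
\begin{align}
 \zeta[k+1]&=A_s\zeta[k]+T\Omega_0s[k]+M_Td[k],\label{zeta}\\
 s[k+1]&=(I+T\Omega_2)s[k]+T\Omega_1\zeta[k]+HC\Gamma u[k]+HCd[k],\label{s}
\end{align}
with $\Omega_j=O(1)$ and $A_s=M_T\Phi Q=I+TA_c+O(T^2)$. A quadratic Lyapunov
function for $A_c$ gives $\|A_s^k\|=O(e^{-ckT})$ for $k\ge0$ and some $c>0$.

The controller runs the model
\[
 \hat\zeta[k+1]=A_s\hat\zeta[k]+T\Omega_0s[k],\qquad \hat\zeta[0]=M_TRs[0].
\]
As $A_s$ is invertible, this also determines $\hat\zeta[k]$ for $-r\le k<0$.
The error $\tilde\zeta=\zeta-\hat\zeta$ does not depend on the control:
\begin{equation}\label{err}
 \tilde\zeta[k+1]=A_s\tilde\zeta[k]+M_Td[k],\qquad\tilde\zeta[0]=\xi(0).
\end{equation}
By \eqref{s}, the signal $g[k]=T\Omega_1\tilde\zeta[k]+HCd[k]$ can be computed
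once $s[k+1]$ has been measured. Its prediction from $r$ past values is
\[
 \hat g[k]=\sum_{j=1}^r(-1)^{j+1}\binom rj g[k-j]=g[k]-\nabla^rg[k].
\]
The control law, for $k\ge0$, is
\begin{equation}\label{law}
 u[k]=(HC\Gamma)^{-1}\Big(P((k+1)T)s[0]-(I+T\Omega_2)s[k]
 -T\Omega_1\hat\zeta[k]-\hat g[k]\Big).
\end{equation}
Throughout, let $n_0=2n+rm$.

\begin{theorem}\label{th1}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold and $T$ is small. Let $P$ be a
profile with $q$ modes and $\sup_t(\|P\|+\|\dot P\|)\le c_0$, where $c_0$ is
fixed. Then \eqref{law} is a stabilizing linear controller of order at most
$mq+n_0$, with at most $q+n_0$ modes, and $S[k]=P(kT)$. For every $x(0)$ and
$f$, with $w=\|x(0)\|+\|f\|_r$,
\[
 s[k]=P(kT)s[0]+O(T^{r+1})w,\qquad \|u[k]\|+\|x[k]\|=O(w),\qquad
 \limsup_{k\to\infty}\|x[k]\|=O(T^2)w .
\]
\end{theorem}

\begin{proof}
Substituting \eqref{law} in \eqref{s} gives
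\begin{equation}\label{closed}
 s[k+1]=P((k+1)T)s[0]+\nabla^rg[k].
\end{equation}
For $0\le j\le r$ we have $\nabla^jd=O(T^{j+1})w$. Equation \eqref{err} gives
$\tilde\zeta=O(w)$ and
\[
 \nabla^j\tilde\zeta[k+1]=(A_s-I)\nabla^{j-1}\tilde\zeta[k]+M_T\nabla^{j-1}d[k].
\]
By induction $\nabla^j\tilde\zeta=O(T^j)w$, so $\nabla^rg[k]=O(T^{r+1})w$ for
all $k\ge0$. This is the first estimate. If $f=0$ and $\xi(0)=0$, then $g=0$,
which shows that $S[k]=P(kT)$.

It follows that $s=O(w)$ and $\nabla s=O(T)w$. Then \eqref{zeta} gives
$\zeta=O(w)$, and solving \eqref{s} for $u[k]$ gives $u=O(w)$. Since
$M_T\Gamma=0$ and $M_Te^{At}B=O(T)$ on $[0,T]$,
\[
 M_Td[k]=\int_0^TM_Te^{At}B\,\big(f((k+1)T-t)-f(kT)\big)\,dt=O(T^3)w .
\]
The forcing in \eqref{zeta} is thus ultimately $O(T^3)w$. So $\zeta[k]$, and
with it $x[k]$, is ultimately $O(T^2)w$.

The sequence $P((k+1)T)s[0]$ is generated by $m$ copies of the shift by $T$ on
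$\mathcal P$, initialized linearly from $s[0]$. This generator is stable, has
$mq$ states, and its minimal polynomial has degree at most $q$. The other
states of the controller are $\hat\zeta[k]$, the model prediction
$s[k]-g[k-1]$, and $g[k-2],\dots,g[k-r]$. There are $n-m+rm$ of them. The
generator receives no input, so $A_{cl}$ is block triangular and both counts
follow.

Finally, let $f=0$ and take any closed-loop initial state. Then
$\tilde\zeta\to0$, so $g\to0$. After $r$ steps the stored values of $g$ are
correct, and \eqref{closed} holds with the generator output as its first term.
Hence $s$, $\zeta$ and $\hat\zeta$ tend to zero.
\end{proof}

\begin{remark}
For $r=1,2$ the layers are $O(T^2)$ and $O(T^3)$, one order better than in
\citet{n19}. The predictor is that of \citet{su} and \citet{n16}. Starting on a
moving surface is the idea of integral sliding mode \citep{us}, with which
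\citet{axy} obtained $O(1)$ effort and $O(T^2)$ state accuracy under state
feedback.
\end{remark}

\subsection{Development of Profiles with Few Modes}

The next lemma says that $q$ modes can imitate any smooth motion of duration
$D(\tau,q)$ and still be below $e^{-L}$ from time $\tau$ on.

\begin{lemma}\label{l1}
Let $q\to\infty$ and $L\to\infty$, and let $\tau$ vary so that
$D(\tau,q)\to D_0\in(0,\infty)$. Let $\varphi$ be an $m\times m$ function of
class $C^2$ on $[0,\infty)$ with $\varphi(0)=I$ and $\varphi=0$ on
$[D_0,\infty)$. Then, eventually, there are profiles $P$ with at most $q$ modes
such that $\|P(t)\|\le e^{-L}$ for $t\ge\tau$, and $P\to\varphi$,
$\dot P\to\dot\varphi$ uniformly on $[0,\infty)$.
\end{lemma}

\begin{proof}
We may take $q$ odd. Put $L_1=L+\sqrt L$ and use \eqref{poles} with
$\sigma=L_1/\tau$. Then $D_1=(2\tau/\pi)\arctan(\pi q/L_1)\to D_0$. From
$\arctan a\ge\frac\pi4\min(a,1)$ we get
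$\sigma\ge\min(L_1,\pi q)/(2D_1)\to\infty$.

Consider the all-pass function $b(z)=\prod_j(\lambda_j-z)/(\lambda_j+z)$. Write
$b(i\omega)=e^{-i\vartheta(\omega)}$ with $\vartheta(0)=0$. Then
\[
 \vartheta'(\omega)=\sum_j\frac{2\sigma}{\sigma^2+(\omega-2\pi j/\tau)^2},
 \qquad|\vartheta''|\le\vartheta'/\sigma .
\]
As a function of a real variable $j$, the summand has total variation
$4/\sigma$. The sum is therefore within $4/\sigma$ of
\[
 \frac{\tau}{2\pi}\int_{-\pi q/\tau}^{\pi q/\tau}
 \frac{2\sigma\,d\omega'}{\sigma^2+(\omega-\omega')^2}.
\]
This integral is largest at $\omega=0$, where it equals $D_1$. So $\vartheta'$
is uniformly bounded, $\vartheta'(0)\to D_0$, and $\vartheta''\to0$ uniformly.
Consequently $b(i\omega)^{\pm1}$ and their first two derivatives converge,
pointwise and boundedly, to $e^{\mp i\omega D_0}$ and its derivatives.

Let $\mathcal B$ be the unitary filter on $L^2(\mathbb R)$ with frequency
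response $b(i\omega)$. The norm $\|v\|_*=\|(1+t^2)v\|_{L^2}$ is equivalent to
the second order Sobolev norm of the Fourier transform of $v$. The operators
$\mathcal B$ are thus uniformly bounded in this norm. By dominated convergence,
$\mathcal B^{-1}v\to v(\cdot+D_0)$ in this norm whenever $\|v\|_*<\infty$.

Let $v$ be an entry of $\ddot\varphi$, extended by zero to $t<0$. Let $\chi$ be
the indicator of $(0,\infty)$ and put
$\tilde v=\mathcal B\chi\mathcal B^{-1}v$. Since $\chi\,v(\cdot+D_0)=0$, we have
$\|\tilde v\|_*\to0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
 \int_0^\infty(1+t)|\tilde v(t)|\,dt\to0 .
\end{equation}
Now $\tilde v$ is the orthogonal projection of $v$ on
$\mathcal BL^2(0,\infty)$. This space consists of the functions in
$L^2(0,\infty)$ whose Laplace transforms vanish at all $\lambda_j$, so its
orthogonal complement there is $\mathcal P$. Hence $v-\tilde v\in\mathcal P$,
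and also
\[
 \int_t^\infty(t'-t)\,(v-\tilde v)(t')\,dt'\in\mathcal P .
\]
With $v$ in place of $v-\tilde v$, this integral is the corresponding entry of
$\varphi$. By \eqref{small}, the matrix $P_0$ of these integrals converges
uniformly to $\varphi$, together with its derivative. Put $P=P_0P_0(0)^{-1}$.
For $t\ge\tau$ we have $\|P(t)\|\le e^{-L_1}\sup\|P\|$, which is eventually at
most $e^{-L}$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Linear Controllers}

We now allow any poles, repeated or not, and any coefficients. The key estimate
says that the transform of a response which is small after time $\tau$ grows,
in a wide strip, as if the response had ended at the earlier time
$D(\tau,\nu)$.

\begin{lemma}\label{l2}
Let $Y(t)=C_0e^{tF}B_0$ be $m\times m$, where $F$ has size at most $m\nu$.
Suppose $\|Y(t)\|\le1+t$ for $t\ge0$ and $\|Y(t)\|\le2e^{-L}$ for $t\ge\tau$.
Put
\[
 E(z)=\int_0^\tau Y(t)e^{(z-1)t}dt,\qquad D=D(\tau,\nu),\qquad\mu=\min(\nu,L).
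\]
Then $\|E(z)\|\le2$ for $\Re z\le0$. If $\rho=\Re z$ satisfies
$0<D\rho\le\mu/4$, then
\begin{equation}\label{growth}
 |\det E(z)|^{1/m}\le4\exp\Big(D\rho+\frac{8(D\rho)^3}{\mu^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\int_0^\infty(1+t)e^{-t}dt=2$.

\emph{Step 1: a bound in the right half-plane.} Take a minimal realization of
$Y$. As $Y$ is bounded, the eigenvalues $z_j$ of $I-F$ have real part at least
$1$. We have $E(z)=W_0(z)-e^{\tau z}W_1(z)$, where
\[
 W_0=C_0(I-F-zI)^{-1}B_0,\qquad W_1=C_0(I-F-zI)^{-1}e^{\tau(F-I)}B_0 .
\]
For $\Re z<1$ these are the integrals over $(0,\infty)$ of $Y(t)$ and
$e^{-\tau}Y(t+\tau)$ against $e^{(z-1)t}$. So $\|W_0\|\le2$ and
$\|W_1\|\le2e^{-L}$ on the imaginary axis. Expanding by columns,
\[
 \det E(z)=\sum_{J\subset\{1,\dots,m\}}(-e^{\tau z})^{|J|}\Delta_J(z),
\]
where the determinant $\Delta_J$ takes the columns in $J$ from $W_1$ and the
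others from $W_0$. Each $\Delta_J$ has the form $\det(C_0(I-F-zI)^{-1}B_J)$. By
the Schur complement formula, $\det(I-F-zI)\Delta_J(z)$ is a polynomial.

Let $b(z)=\prod_j(z-z_j)/(z+\bar z_j)$, a product of at most $m\nu$ factors.
Then $b\Delta_J$ is analytic and bounded in $\Re z\ge0$. Hadamard's inequality
on the axis and the maximum principle give $|b\Delta_J|\le2^me^{-L|J|}$. Summing
over $J$,
\begin{equation}\label{half}
 |b(z)\det E(z)|^{1/m}\le2+2e^{\tau\Re z-L}\le4e^{(\tau\Re z-L)_+},
 \qquad\Re z\ge0 .
\end{equation}

\emph{Step 2: averaging over a circle.} Fix $z$ with $\Re z=\rho>0$. The map
$Z(v)=i\Im z+\rho(1+v)/(1-v)$ takes the unit disc onto the right half-plane,
and $Z(0)=z$. Let $0<\kappa<1$ and consider the circle $v=\varrho e^{i\theta}$,
where $\varrho=(1-\kappa)/(1+\kappa)$. On it,
\[
 \Re Z=\rho\,\Pi(\theta),\qquad
 \Pi(\theta)=\frac{\kappa}{\kappa^2\cos^2(\theta/2)+\sin^2(\theta/2)} .
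\]
Each factor of $b\circ Z$ is an automorphism of the disc. By Jensen's formula,
the mean of its log-modulus on the circle is at least
$\log\varrho=-2\artanh\kappa$. Since $\log|\det E\circ Z|$ is subharmonic,
\eqref{half} gives
\begin{equation}\label{mean}
 \frac1m\log|\det E(z)|\le\log4+2\nu\artanh\kappa
 +\frac1\pi\int_0^\pi(\tau\rho\,\Pi(\theta)-L)_+\,d\theta .
\end{equation}

\emph{Step 3: choice of the circle.} Put $a=\pi\nu/L$ and
$\kappa_0=\tau\rho/(L(1+a^2))$. Since $a/(1+a^2)\le\arctan a$, we have
$\kappa_0\le D\rho/(2\nu)$, and so $2a\kappa_0\le\pi D\rho/L<1$. By the
intermediate value theorem, the equation $\kappa=\kappa_0(1+a^2\kappa^2)$ has a
root in $[\kappa_0,2\kappa_0]$. This root satisfies
\begin{equation}\label{kappa}
 \kappa\le D\rho/\nu\le1/4,\qquad a\kappa\le\pi D\rho/L .
\end{equation}
The equation states that $\tau\rho\,\Pi(\theta_0)=L$ at
$\theta_0=2\arctan(a\kappa)$. The function $\Pi$ decreases on $[0,\pi]$ and has
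the primitive $2\arctan(\kappa^{-1}\tan(\theta/2))$. The last term of
\eqref{mean} therefore equals
\[
 \frac{2\tau\rho}{\pi}\arctan a-\frac{L\theta_0}{\pi}
 =D\rho-\frac{2\nu}{a}\arctan(a\kappa).
\]
We have $\artanh\kappa\le\kappa+\kappa^3/2$ for $\kappa\le1/4$, and
$\arctan t\ge t-t^3/3$ for $t\ge0$. With \eqref{kappa}, these give
\[
 2\nu\Big(\artanh\kappa-\frac{\arctan(a\kappa)}{a}\Big)
 \le\nu\kappa\Big(\kappa^2+\frac23a^2\kappa^2\Big)
 \le\Big(1+\frac{2\pi^2}{3}\Big)\frac{(D\rho)^3}{\mu^2}.
\]
As $1+2\pi^2/3<8$, \eqref{growth} follows.
\end{proof}

We use the Paley--Wiener theorem in the following form \citep[Theorem
19.3]{rudin}. If the Fourier transform of a function in $L^2(\mathbb R)$ extends
to an entire function bounded by a multiple of $e^{a|z|}$, then the function
vanishes almost everywhere outside $[-a,a]$.

\begin{lemma}\label{l3}
Consider $m\times m$ sequences $S[k]=C_0F^kB_0$, depending on $T$, that satisfy
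$S[0]=I$, the bound \eqref{rate}, and $\|S[k]\|\le\varepsilon$ for $kT\ge\tau$.
\begin{itemize}
\item[(a)] Suppose the minimal polynomial of $F$ has degree at most $q$. If
$q\to\infty$ and $D(\tau,q)\to D_0<\infty$ along a sequence $T\to0$, then
$S[\lfloor t/T\rfloor]\to0$ for every $t\ge D_0$.
\item[(b)] Suppose $F$ has size $n_1\ge m$. If $T$ is below a threshold that
depends only on $\beta$ and $\ell$, then $\beta\tau\ge mL/(6400\,n_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We pass to continuous time by Poisson averaging, as in the uniformization of
Markov chains. Put $h=\beta T$ and $K=\lceil\tau/T\rceil$. Since
$1\le\varepsilon+hK$, we have $K\ge1/(2h)$ for small $T$. Define
\[
 Y(t)=C_0e^{t(F-I)/h}B_0=\sum_{k\ge0}e^{-t/h}\frac{(t/h)^k}{k!}S[k].
\]
Then $Y(0)=I$. Also $\dot Y$ is the same average of $(S[k+1]-S[k])/h$, so
$\|\dot Y\|\le1$. The weights have mean and variance $t/h$, whence
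\begin{equation}\label{close}
 \|Y(t)-S[\lfloor t/h\rfloor]\|\le\sqrt{ht}+h .
\end{equation}
Let $\tau'=h(K+K^{3/4})=(1+o(1))\beta\tau$. A Poisson variable of mean $\lambda$
is at most $\lambda-a$ with probability at most $e^{-a^2/(2\lambda)}$. For
$t=\tau'$, and hence for all $t\ge\tau'$, the indices $k<K$ thus have total
weight at most $e^{-\sqrt K/4}$. For these indices
$\|S[k]\|\le\varepsilon+hK$. Since $K\ge1/(2\beta T)$ and $\varepsilon=T^\ell$,
\[
 \|Y(t)\|\le\varepsilon+hKe^{-\sqrt K/4}\le2\varepsilon,\qquad t\ge\tau',
\]
for small $T$. So Lemma~\ref{l2} applies, with $\tau'$ in place of $\tau$, both
to $Y$ and to each of its entries.

(a) Fix an entry of $Y$. It has a realization of size at most $q$, obtained by
restricting $F$ to the cyclic subspace of one column of $B_0$. By the
Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along
which the entry converges locally uniformly to a Lipschitz function $\psi$.

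Apply Lemma~\ref{l2} to the entry, with $m=1$ and $\nu=q$. Here $\mu\to\infty$
and $D(\tau',q)\to\beta D_0$. The entire functions $E$ are therefore eventually
bounded on each compact set. For $\Re z\le0$, the integral beyond $\tau'$ is at
most $2\varepsilon$, and dominated convergence gives
\[
 E(z)\to\int_0^\infty\psi(t)e^{(z-1)t}dt .
\]
By Vitali's theorem this limit extends to an entire function, and by
\eqref{growth} the extension is bounded by $4e^{\beta D_0|z|}$. The
Paley--Wiener theorem, applied to $e^{-t}\psi(t)$ on $t>0$, shows that
$\psi(t)=0$ for $t\ge\beta D_0$. This holds for every entry and every
subsequential limit. Now use \eqref{close} at time $\beta t$.

(b) Apply Lemma~\ref{l2} to the matrix $Y$ with $\nu=n_1/m$. For small $T$ we
have $\mu\ge1$. For $\Re z\le-1$, integration by parts gives
\[
 \|(1-z)E(z)-I\|\le\|Y(\tau')\|+\int_0^\infty e^{-2t}dt
 \le2\varepsilon+\frac12\le\frac23 .
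\]
Hence $|\det E(-1)|^{1/m}\ge1/6$, and $|\det E|^{1/m}\le1/240$ on the left half
of the circle $|z+1|=400$. Suppose $D(\tau',\nu)\le1/1600$. Then Lemma~\ref{l2}
gives $|\det E|^{1/m}\le4e^{3/8}<6$ on the right half. The mean value inequality
for $\log|\det E|$ yields $1/36\le6/240$, which is false. Therefore
\[
 \frac1{1600}<D(\tau',\nu)\le\frac{2\tau'\nu}{L}\le\frac{4\beta\tau n_1}{mL}.
 \qedhere
\]
\end{proof}

\subsection{The Optimal Trade-off}

In the next two theorems, the lower bounds hold for every controller
\eqref{ctrl}, whether or not it rejects disturbances. The upper bounds are
attained by \eqref{law} with $c_0$ independent of $T$. Under
Assumption~\ref{as2}, the optimal controllers thus also have the effort and
accuracy of Theorem~\ref{th1}.

\begin{theorem}\label{th2}
Suppose Assumption~\ref{as1} holds, and consider linear controllers that satisfy
\eqref{rate}.
\begin{itemize}
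\item[(a)] As $T\to0$ and $q\to\infty$, the least reaching time $\tau^*$ with at
most $q$ modes satisfies
\begin{equation}\label{main1}
 \beta\tau^*=(1+o(1))\,\frac{\pi/2}{\arctan(\pi q/L)} .
\end{equation}
If $m=1$, the same holds for controllers of order at most $q$.
\item[(b)] There are absolute constants $c_1,c_2>0$ such that, for all small $T$
and all $N\ge2n_0$, the least reaching time $\tau^*$ with order at most $N$
satisfies
\[
 c_1\Big(1+\frac{mL}{N}\Big)\le\beta\tau^*\le c_2\Big(1+\frac{mL}{N}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The claim is that $\beta D(\tau^*,q)\to1$. Fix $D_0>1/\beta$. Choose a
scalar $C^2$ function $\varphi$ with values in $[0,1]$ such that
$\varphi(0)=1$, $\sup|\dot\varphi|<\beta$, and $\varphi=0$ on $[D_0,\infty)$.
Define $\tau$ by $D(\tau,q)=D_0$, and apply Lemma~\ref{l1} to $\varphi I$ with
$q-n_0$ modes. The profile eventually satisfies $\|\dot P\|\le\beta$.
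Theorem~\ref{th1} turns it into a controller that obeys \eqref{rate}, has at
most $q$ modes, and has reaching time at most $\tau+T$. Since $\tau\ge D_0$ and
$D_0>1/\beta$ is arbitrary, $\limsup\beta D(\tau^*,q)\le1$.

Conversely, suppose $D(\tau^*,q)\to D_0<1/\beta$ along a subsequence.
Lemma~\ref{l3}(a) gives $S[\lfloor D_0/T\rfloor]\to0$. But \eqref{rate} gives
$\|S[\lfloor D_0/T\rfloor]\|\ge1-\beta D_0>0$, a contradiction.

If $m=1$, the controller just constructed has order at most $q$. Any controller
of order $q$ has at most $q+n$ modes. This proves the last assertion.

(b) The lower bound follows from $\beta\tau^*\ge1-\varepsilon$ and
Lemma~\ref{l3}(b), since $A_{cl}$ has size at most $n+N\le2N$.

For the upper bound let $q=\lfloor N/(2m)\rfloor$, so that $q\ge N/(4m)$ and
$mq+n_0\le N$. Apply Lemma~\ref{l1} with $m=1$, $D_0=2$ and one fixed $\varphi$
with values in $[0,1]$ and $\sup|\dot\varphi|<1$. It yields an absolute constant
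$q_1$ with the following property. Whenever $\min(q,L)\ge q_1$, there is a
scalar profile $\psi$ with at most $q$ modes such that $|\psi|\le2$,
$|\dot\psi|\le1$, and $|\psi(t)|\le\varepsilon$ for
$t\ge\pi/\arctan(\pi q/L)$. This last time is at most $4(1+L/q)$. If $q<q_1$,
take $\psi(t)=e^{-t}$, which reaches $\varepsilon$ at time $L\le q_1L/q$. In
both cases use Theorem~\ref{th1} with $P(t)=\psi(\beta t)I$.
\end{proof}

\begin{theorem}\label{th3}
Suppose Assumption~\ref{as1} holds, and consider linear controllers that satisfy
\eqref{input}.
\begin{itemize}
\item[(a)] There is $c>0$, depending only on the plant and $U$, such that for
small $T$ every such controller of order $N$ has reaching time at least
$cL/(n+N)$.
\item[(b)] Suppose $\tau_0$ is finite and continuous at $U$, and fix
$\tau>\tau_0(U)$. As $T\to0$, the least number of modes with which the reaching
time can be made at most $\tau$ is
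\begin{equation}\label{main2}
 \frac{1+o(1)}{\pi}\,\tan\Big(\frac{\pi\tau_0(U)}{2\tau}\Big)\log\frac1\varepsilon .
\end{equation}
The least order lies between \eqref{main2} and $m$ times \eqref{main2}. In
particular it is given by \eqref{main2} when $m=1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Let $V_T(t)$ be the held input $V[k]$, and let $X_T$ solve
$\dot X_T=AX_T+BV_T$ with $X_T(0)=R$. Then $S[k]=HCX_T(kT)$. With
$\gamma=\|A\|+1$, the bound \eqref{input} gives
$\|X_T\|+\|\dot X_T\|=O(e^{\gamma t})$. So $e^{-\gamma kT}S[k]$ satisfies
\eqref{rate} for some $\beta$ that depends only on the plant and $U$. This
sequence is generated by $e^{-\gamma T}A_{cl}$ and is no larger than $S[k]$ in
norm. Lemma~\ref{l3}(b) now proves (a).

For (b), let $0<D_0<\tau_0(U)$. Suppose that, along a sequence $T\to0$, the
deadline is met with at most
\begin{equation}\label{q}
 q=\Big\lceil\frac L\pi\tan\frac{\pi D_0}{2\tau}\Big\rceil
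\end{equation}
modes. Then $q\to\infty$ and $D(\tau,q)\to D_0$. By Lemma~\ref{l3}(a),
$HCX_T(t)\to0$ for each $t\ge D_0$. A subsequence of $V_T$ converges weak-$*$ in
$L^\infty(0,\infty)$ to some $V$ with $\|V\|\le U$. By the variation of
constants formula, $X_T$ converges pointwise to the corresponding solution $X$.
Thus \eqref{tau0} holds with $t_1=D_0<\tau_0(U)$, which is impossible.

\emph{Upper bound.} For a bounded Lipschitz $m\times m$ function $P$, define
\[
 (\mathcal XP)(t)=RP(t)+Q\int_0^te^{A_c(t-t')}MAR\,P(t')\,dt',\qquad
 \mathcal VP=(HCB)^{-1}(\dot P-HCA\,\mathcal XP).
\]
These are the state and the input that produce the sliding variable $P$ from
$\xi(0)=0$. Since $A_c$ is Hurwitz, $\mathcal X$ is bounded in the supremum
norm.

Let $\tau_0(U)<D_0<\tau$. By continuity there are $U'<U$ and a solution
$(V_*,X_*)$ of \eqref{tau0} with bound $U'$ and $t_1=D_0$. The function
$S_*=HCX_*$ is bounded and $X_*=\mathcal XS_*$. So $X_*$ is bounded and
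Lipschitz, with constants that depend only on the plant, $U$ and $\tau$.

Let a bar denote the average of a function over $[t,t+\delta]$ against a fixed
smooth probability density supported in an interval of length $\delta$. Then
$\bar S_*$ is smooth and vanishes on $[D_0,\infty)$. Moreover
\[
 \bar S_*=S_*+O(\delta),\qquad
 \frac{d}{dt}\bar S_*=HCB\,\bar V_*+HCA\,X_*+O(\delta).
\]
Hence $\mathcal V\bar S_*=\bar V_*+O(\delta)$. For a small fixed $\delta$, the
function $\varphi=\bar S_*\bar S_*(0)^{-1}$ therefore satisfies $\varphi(0)=I$
and $\sup\|\mathcal V\varphi\|<U$.

Take $q$ as in \eqref{q}, and apply Lemma~\ref{l1} with $\tau-T$ in place of
$\tau$. The resulting profiles satisfy $\mathcal VP\to\mathcal V\varphi$
uniformly. The controller \eqref{law} has reaching time at most $\tau$, at most
$q+n_0$ modes, and order at most $mq+n_0$.

It remains to check \eqref{input}. By Theorem~\ref{th1}, $X_T$ and $V_T$ are
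bounded uniformly in $T$, and $HCX_T=P$ at the sampling instants. So
$HCX_T-P=O(T)$ and $X_T=\mathcal X(HCX_T)=\mathcal XP+O(T)$. Integrating
$HC\dot X_T=HCAX_T+HCBV_T$ over one sampling period gives
\[
 V[k]=\frac1T\int_{kT}^{(k+1)T}\mathcal VP\,dt+O(T).
\]
Thus \eqref{input} holds for small $T$. Letting $D_0$ tend to $\tau_0(U)$ in
both parts proves \eqref{main2}. The statement on the order follows, because a
controller of order $N$ has at most $n+N$ modes.
\end{proof}

\begin{remark}
Part (a) shows that no fixed-order linear modification of the schemes of
\citet{n19} with $O(1)$ effort removes their logarithmic reaching time. By part
(b), reaching in twice the minimum time takes asymptotically $L/\pi$ modes. For
the deadline $(1+\Delta)\tau_0$, the coefficient of $L$ behaves like
$2/(\pi^2\Delta)$ as $\Delta\to0$.
\end{remark}

\begin{remark}
The restriction to the class \eqref{ctrl} is essential. A controller with a
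clock can use $P(t)=(1-\beta t)_+I$ in \eqref{law}, and then reaches the layer
by time $1/\beta+T$ with a fixed number of states.
\end{remark}

\section{EXAMPLE}

The theorems are asymptotic, but the pole pattern \eqref{poles} helps already
with three modes. Let
\[
 v(t)=e^{-Lt/\tau}\sin^2\frac{\pi t}{\tau},\qquad
 P(t)=\frac{\int_t^\infty v}{\int_0^\infty v}\,I .
\]
This profile decreases monotonically, and $P(\tau)=\varepsilon I$. The maximum
of $v$ occurs at the first solution of $\tan(\pi t/\tau)=2\pi/L$, and
$\int_0^\infty v=2\pi^2\tau/(L(L^2+4\pi^2))$. Hence $\sup\|\dot P\|=\beta$
exactly when
\[
 \beta\tau=2L\exp\Big(-\frac L\pi\arctan\frac{2\pi}{L}\Big).
\]

Take $T=0.01$ and $\beta=3$, the values in the aircraft example of \citet{n19},
and let $\varepsilon=T^3$. The reaching law $0.97^k$ needs $454$ samples to fall
below $\varepsilon$. The three-mode profile has $\beta\tau\approx4.229$ and
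needs $141$ samples, under the same bound \eqref{rate} and without overshoot. No
sequence that starts at $I$ and obeys \eqref{rate} needs fewer than $34$. These
figures are evaluations of the formulas above, not simulations.

\section{CONCLUSIONS}

For minimum phase plants of relative degree one, linear time-invariant sliding
mode control with $O(1)$ effort need not give up any order of accuracy. It must
pay in reaching time or in memory. The exchange rate is given exactly by
\eqref{main1} and \eqref{main2} in terms of closed-loop modes, and also in terms
of controller order when there is one input.

Two questions remain. For several inputs, the dependence on the order has been
determined only up to constant factors. Measurement noise has not been treated,
and the predictor in \eqref{law}, like those of the earlier schemes, amplifies
it by a factor of order $1/T$.

\end{document}
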